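# ON THE ORDERS OF METRIC PSEUDO-REGULARITY OF SEMIALGEBRAIC MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers can be the sharp order of directional metric pseudo-regularity in the model with weights $h_1,\dots,h_m$ and window gauge $\mu$ of [Nguyen, Nguyen, Appl. Set-Valued Anal. Optim. 7 (2025), 93-110]. For multifunctions with $m$ components, closed semialgebraic graphs and continuous semialgebraic gauges, the sharp orders are exactly the real algebraic numbers $\theta\ge1$ of degree at most $m+1$. Unlike Łojasiewicz exponents, they can be irrational, even for a polynomial in two variables. The set of vector orders is closed and semialgebraic, and for $m\ge2$ it need not be a finite union of polyhedra. If the gauges are also Lipschitz, and $\mu$ vanishes at the reference point and is dominated by the weights, this set is empty or an orthant with rational vertex.

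**Keywords.** Algebraic number; Directional pseudo-regularity; Łojasiewicz exponent; Semialgebraic multifunction.

**2020 Mathematics Subject Classification.** 49J53, 14P10.

## 1. Introduction

Metric pseudo-regularity replaces the usual regularity estimate at degenerate points by an estimate whose modulus may grow like a power of a gauge. Gfrerer [5] introduced it to derive optimality conditions for degenerate programs, and Ngai, Tron, Vu, and Théra [10] studied a general subregular version. Nguyen and Nguyen [11] then proposed the $(\gamma,h,\mu)$-model, in which the order $\gamma$ has two separate roles. It is the exponent of the weights $h_i$ in the estimate. It is also the exponent of a gauge $\mu$ that determines the window of residuals on which the estimate is required. The tests in [11] concern a prescribed order. Here we ask: *"Which numbers can be the best order of a semialgebraic mapping?"*

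Earlier work suggests that the answer should be the rational numbers. Bochnak and Risler [4] proved that the Łojasiewicz exponent of continuous subanalytic functions on a compact set is attained and rational. Lee and Pham [8] obtained Hölder metric regularity of open semialgebraic multifunctions from Łojasiewicz inequalities. More recently, Hà [6] expressed Łojasiewicz exponents, under finiteness hypotheses, as maxima of finitely many ratios of valuations. In these results, the set on which the inequality is required does not depend on the exponent.

We show that the answer is different in the model of [11]. Assume that the graphs are closed and semialgebraic and that the gauges are continuous and semialgebraic. Then the sharp orders of mappings with $m$ components are precisely the real algebraic numbers $\theta\geq1$ of degree at most $m+1$. For the pair $h=\|x\|$, $\mu=\|(x,y)\|$ singled out in [11], they are precisely the rational and quadratic irrational numbers $\theta\ge1$. For Lipschitz gauges with $\mu(0)=0$, rationality is restored by the domination hypothesis (3.2b) of [11], which holds in Gfrerer's model. To our knowledge, the possible values of these orders have not been studied before.

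The proofs use two known ideas. One is the polyhedral nature of logarithmic images of semialgebraic sets; see Alessandrini [1]. The other is the eigenvalue character of the expansion factor in von Neumann's growth model [12]. After taking logarithms, failure of pseudo-regularity becomes a system of linear inequalities of von Neumann's type.

Section 2 collects the tools from semialgebraic geometry. Section 3 describes the set of orders and gives a polynomial with irrational sharp order. Section 4 realizes every algebraic number allowed by the degree bound.

## 2. Preliminaries

All spaces are nonzero, finite-dimensional, and carry the maximum norm. We put $d(x,\emptyset)=+\infty$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. The directional neighborhoods of $w$ are
$$V_{\alpha,\beta}(w):=\big\{z:\ \|z\|\le\alpha,\ \big\|\|w\|z-\|z\|w\big\|\le\beta\|w\|\|z\|\big\}.$$
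The triangle inequality gives
$$z\in V_{\alpha,\beta}(w),\quad \|z'-z\|\le\varepsilon\|z\|,\quad \varepsilon<1\quad\Longrightarrow\quad z'\in V_{2\alpha,\beta+2\varepsilon}(w).\tag{2.1}$$
For $z\ne0$, let $\delta(z):=\|z\|+\big\|\|w\|\|z\|^{-1}z-w\big\|$. Then $\delta(z_k)\to0$ if and only if $(z_k)$ eventually lies in every $V_{\alpha,\beta}(w)$.

Sets defined by first-order formulas in semialgebraic data are semialgebraic [3]. We also use the following classical results.

- **(F1)** Every compact subanalytic set $Z\subset\mathbb R^n$ is the image of a compact real analytic manifold under an analytic map [2, Theorem 0.1].
- **(F2)** Let $g$ be an analytic function on a real analytic manifold $W$ that vanishes identically on no component. There is a proper surjective analytic map $W'\to W$ from a manifold $W'$ such that the pullback of $g$ is locally a monomial times a nonvanishing analytic function, in suitable coordinates [2, Corollary 4.9].
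- **(F3)** (Gordan's theorem) For a real matrix $M$, the system $M\xi>0$ has no solution if and only if $\lambda^{\top}M=0$ for some nonzero $\lambda\ge0$.

For $s\in(0,\infty)^n$ and $\ell\in\mathbb R^n$, write $\operatorname{Log}s=(-\log s_1,\dots,-\log s_n)$ and $s^\ell=e^{-\langle\ell,\operatorname{Log}s\rangle}$. The next lemma is a bounded-error form of the polyhedrality of logarithmic limit sets [1]. It is a standard consequence of (F1) and (F2).

**Lemma 2.1.** *Let $S\subset(0,\infty)^n$ be nonempty and semialgebraic. Then $\operatorname{Log}S$ is at finite Hausdorff distance from a finite union of cones $A\mathbb R_+^k$, where the matrices $A$ have integer entries.*

*Proof.* Let $S'\subset(0,1)^n$ be the image of $S$ under $s\mapsto(s_l/(1+s_l))_l$, and let $Z$ be its closure. The map $\Lambda(t):=(-\log(t_l/(1-t_l)))_l$ is a homeomorphism from $(0,1)^n$ onto $\mathbb R^n$, and $\Lambda(S')=\operatorname{Log}S$.

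Take $\pi:W\to Z$ from (F1), and set $g=\prod_l\pi_l(1-\pi_l)$. Discard the components of $W$ on which $g\equiv0$, apply (F2), and keep the same notation. Then $W$ is compact and $Z\cap(0,1)^n\subset\pi(W)\subset Z$. Each factor of $g$ is locally a monomial times a nonvanishing function. We can therefore cover $W$ by finitely many coordinate cubes $Q=[-1,1]^k$ on which all $\pi_l$ and $1-\pi_l$ have this form.

Let $Q^\circ$ consist of the points of $Q$ with no zero coordinate. For some integer matrix $A$,
$$\Lambda(\pi(\xi))=A\operatorname{Log}(|\xi_1|,\dots,|\xi_k|)+O(1),\qquad \xi\in Q^\circ.$$
Thus $\Lambda(\pi(Q^\circ))$ is at finite Hausdorff distance from $A\mathbb R^k_+$. Both $S'$ and the union of the sets $\pi(Q^\circ)$ are dense in $Z\cap(0,1)^n$, so their images under $\Lambda$ have the same closure. □

## 3. Orders of Metric Pseudo-Regularity and Their Algebraic Characterization

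Throughout, the *data* consist of the following objects:

- multifunctions $T_i:X\rightrightarrows Y_i$ $(i=1,\dots,m)$ with closed semialgebraic graphs and $0\in T_i(0)$;
- continuous semialgebraic gauges $h_1,\dots,h_m,\mu:X\times Y\to\mathbb R_+$, where $Y=Y_1\times\dots\times Y_m$;
- a direction $w\in X\times Y$.

We set $T(x)=T_1(x)\times\dots\times T_m(x)$. For $z=(x,y)$, we write
$$r_i(z):=d(y_i,T_i(x)),\qquad D(z):=d(x,T^{-1}(y)).$$

**Definition 3.1** (order; [11, Definition 3.2])**.** A vector $\gamma\in[1,\infty)^m$ is an *order* of the data if there are $\alpha,\beta,\kappa>0$ such that
$$D(z)\le\kappa\sum_{i=1}^m\frac{r_i(z)}{h_i(z)^{\gamma_i-1}}\tag{3.1}$$
at every *test point*, that is, every $z\in V_{\alpha,\beta}(w)$ with $r_i(z)\le\beta\mu(z)^{\gamma_i}$ for all $i$. The $i$th quotient is $0$ if $r_i(z)=0$, and is $+\infty$ if $h_i(z)=0<r_i(z)$.

**Definition 3.2** (sharp order)**.** The set of all orders is denoted by $\Gamma$. When $\Gamma\neq\emptyset$, the *sharp order* is $\inf\{\theta\ge1:\theta\mathbf 1\in\Gamma\}$.

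Gfrerer's model is the case $h_i=\mu=\|x\|$. In [11] it is also required that $h_i(z)=0$ imply $r_i(z)=0$. We omit this requirement, since the basic weight $\|x\|$ does not meet it. Remark 4.1 shows that imposing it does not change the possible sharp orders.

We first treat a general system of monomials with variable exponents.

**Proposition 3.1.** *Let $S\subset(0,\infty)^n$ be semialgebraic. For $\tau\in\mathbb R^l$, let*
$$\ell_j(\tau)=\ell_j^0+\sum_{a=1}^l\tau_a\ell_j^a\qquad(j=1,\dots,p),$$
*where all $\ell_j^a\in\mathbb Z^n$. Suppose that the vectors $\ell_j^a$ with $a\ge1$ span a space of dimension at most $\nu$. Then*
$$U:=\Big\{\tau:\ \inf_{s\in S}\max_j s^{\ell_j(\tau)}=0\Big\}$$
*is open and semialgebraic. Its boundary is covered by the zero sets of finitely many nonzero integer polynomials of total degree at most $\nu$. The degree of each of them in $\tau_a$ is at most the number of indices $j$ with $\ell_j^a\neq0$.*

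*Proof.* We may assume that $S\neq\emptyset$. We have $\tau\in U$ exactly when $\omega\mapsto\min_j\langle\ell_j(\tau),\omega\rangle$ is unbounded above on $\operatorname{Log}S$. This function is Lipschitz and positively homogeneous. By Lemma 2.1, the condition therefore holds exactly when the function is positive somewhere on one of the cones $A\mathbb R_+^k$. Cones with $k=0$ can be ignored.

Let $M_A(\tau)$ be the matrix whose rows are the $\ell_j(\tau)^\top A$ and the rows of the $k\times k$ identity matrix. Then $U$ is the finite union of the open semialgebraic sets
$$U_A:=\{\tau:\ M_A(\tau)\xi>0\text{ for some }\xi\}.$$

Every boundary point $\tau^*$ of $U$ is a boundary point of some $U_A$, and then $\tau^*\notin U_A$. By (F3), there is a nonzero $\lambda\ge0$ with $\lambda^\top M_A(\tau^*)=0$. Choose it with minimal support $J$, and let $M_J(\tau)$ consist of the rows indexed by $J$. The left kernel of $M_J(\tau^*)$ is a line, since a second independent vector could be used to reduce the support of $\lambda$. Hence $M_J(\tau^*)$ has rank $|J|-1$.

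Suppose that $M_J(\tau)$ has no minor of size $|J|$ that is a nonzero polynomial. Its rank is then $|J|-1$ for all $\tau$ near $\tau^*$. Its left kernel varies continuously, and so still contains a positive vector. By (F3), a neighborhood of $\tau^*$ misses $U_A$, a contradiction. Thus $\tau^*$ is a zero of a minor of $M_A(\tau)$ that is not identically zero.

Finally, expand a minor by multilinearity in its rows. The nonconstant parts of the rows lie in a fixed space of dimension at most $\nu$, so all terms of degree greater than $\nu$ vanish. The degree in $\tau_a$ is at most the number of rows containing $\tau_a$. □

**Theorem 3.1** (Algebraic structure of the orders)**.** *Let $\nu\le m+1$ be the number of distinct functions among $\mu,h_1,\dots,h_m$.*

(i) *The set $\Gamma$ is closed and semialgebraic, and $\Gamma+\mathbb R^m_+\subset\Gamma$.*

(ii) *The boundary of $\Gamma$ in $(1,\infty)^m$ is covered by the zero sets of finitely many nonzero integer polynomials, of total degree at most $\nu$ and of degree at most $2$ in each variable.*

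(iii) *If $\Gamma\ne\emptyset$, then the sharp order is attained and is an algebraic number of degree at most $\nu$.*

*Proof.* The gauges are bounded near the origin. Hence an order remains an order when its components are increased, after decreasing $\beta$ and increasing $\kappa$.

A vector $\gamma\geq\mathbf 1$ is not an order if and only if, for every $k$, there is a test point $z_k$ violating (3.1) with $\alpha=\beta=1/k$ and $\kappa=k$. At such a point $D>0$. Thus $z_k\neq0$ and the set $I=\{i:r_i(z_k)>0\}$ is nonempty. Moreover, $\mu(z_k)>0$ and $h_i(z_k)>0$ for $i\in I$. Along a subsequence, $I$ does not depend on $k$. Choose a real number $c_k\le D(z_k)$ larger than the right-hand side of (3.1). Along this subsequence,
$$\delta(z_k)\to0,\qquad \frac{r_i(z_k)}{\mu(z_k)^{\gamma_i}}\to0,\qquad \frac{r_i(z_k)}{c_k\,h_i(z_k)^{\gamma_i-1}}\to0\qquad(i\in I).\tag{3.2}$$
Conversely, suppose that a sequence satisfies (3.2), with $0<c_k\le D(z_k)$ and $r_i(z_k)=0$ for $i\notin I$. Then it violates Definition 3.1 for every choice of constants.

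For a nonempty $I$, let $S_I$ be the set of tuples that list $\delta(z)$, $c$, the numbers $r_i(z)$ for $i\in I$, and the values at $z$ of the distinct functions among $\mu$ and $h_i$, $i\in I$. Here $z\ne0$, $c\le D(z)$, $r_i(z)=0$ for $i\notin I$, and all entries are required to be finite and positive. This set is semialgebraic.

The expressions in (3.2) are monomials on $S_I$ with exponents affine in $\gamma$. Only the coordinates of the gauges have nonconstant exponents, and each $\gamma_i$ occurs in at most two monomials. Proposition 3.1 therefore applies and gives sets $U_I$ with
$$\Gamma=[1,\infty)^m\setminus\bigcup_I U_I.$$
This proves (i) and (ii).

If $\Gamma\neq\emptyset$, then by (i) the set $\{\tau:\tau\mathbf 1\in\Gamma\}$ is a half-line $[\theta,\infty)$. Apply Proposition 3.1 again, with the single parameter $\tau$ and $\gamma=\tau\mathbf 1$. Either $\theta=1$, or $\theta$ is a root of a nonzero integer polynomial of degree at most $\nu$. □

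We next impose hypothesis (3.2b) of [11], which is (3.3) below. The descent step in the proof is the usual passage from pointwise to local regularity; see [7].

**Theorem 3.2** (Rationality under domination)**.** *Suppose in addition that the gauges are Lipschitz near the origin, that $\mu(0)=0$, and that for some $L,\alpha_0,\beta_0>0$,*
$$\mu\le Lh_i\quad\text{on }V_{\alpha_0,\beta_0}(w),\qquad i=1,\dots,m.\tag{3.3}$$
*Then $\Gamma$ is empty, or $\Gamma=\gamma^*+\mathbb R_+^m$ for some $\gamma^*\in\mathbb Q^m$.*

*Proof.* Let $Z=\{z\in\operatorname{gph}T\cap V_{\alpha_0,\beta_0}(w):\mu(z)>0\}$. Regard $Y_i$ as a subspace of $Y$, and define on $Z$ the semialgebraic function
$$\sigma_i(x,y):=\limsup_{e\to0,\ e\in Y_i\setminus\{0\}}\frac{D(x,y+e)}{\|e\|}\in[0,+\infty].$$
Let $\Gamma_i$ be the set of $\tau\ge1$ such that $\sigma_ih_i^{\tau-1}$ is bounded on $Z\cap V_{\alpha,\beta}(w)$ for some $\alpha,\beta>0$. This set is stable under increasing $\tau$.

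A number $\tau\ge 1$ lies outside $\Gamma_i$ exactly when there are $z_k\in Z$ and real numbers $0<c_k\le\sigma_i(z_k)$ with $\delta(z_k)\to0$ and $c_k^{-1}h_i(z_k)^{1-\tau}\to0$. By Proposition 3.1 with $\nu=1$, the set $\Gamma_i$ is empty or a closed half-line with rational endpoint. It remains to prove that $\Gamma=\prod_i\Gamma_i$.

Let $\gamma\in\Gamma$, with constants $\alpha,\beta,\kappa$, and let $(x,y)\in Z\cap V_{\alpha/2,\beta/2}(w)$. For small $e\in Y_i$, the point $(x,y+e)$ has $r_i\le\|e\|$ and $r_j=0$ for $j\ne i$. It is a test point, by (2.1) and the continuity of $\mu$. Letting $e\to0$ in (3.1) gives $\sigma_ih_i^{\gamma_i-1}\le\kappa$ at $(x,y)$. Thus $\gamma_i\in\Gamma_i$.

Conversely, suppose that $\sigma_ih_i^{\gamma_i-1}\le\kappa$ on $Z\cap V_{\alpha_1,\beta_1}(w)$ for all $i$, where $\kappa>0$, $\alpha_1\le\alpha_0$ and $\beta_1\le\beta_0$. Let $z=(x,y)$ be a test point for small $\alpha,\beta$. If $\mu(z)=0$, then $D(z)=0$. Otherwise $h_i(z)>0$, and we put $c_i=2\kappa(2/h_i(z))^{\gamma_i-1}$. The coercive function
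$$\Phi(x',y')=\|x'-x\|+\sum_ic_i\|y_i'-y_i\|$$
attains its minimum over $\operatorname{gph}T$ at some $z'=(x',y')$. By (3.3),
$$\Phi(z')\le\sum_ic_ir_i(z)\le2\kappa\beta\mu(z)\sum_i(2L)^{\gamma_i-1}.$$
The $c_i$ are uniformly bounded away from zero. Hence $\|z'-z\|\le C\beta\mu(z)$, with $C$ independent of $z$ and $\beta$.

We have $\mu(z)=O(\|z\|)$ and $\mu(z)\le Lh_i(z)$. For sufficiently small $\alpha,\beta$, the Lipschitz property and (2.1) therefore give $z'\in Z\cap V_{\alpha_1,\beta_1}(w)$ and $h_i(z')\ge h_i(z)/2$. Consequently, $\sigma_i(z')\le c_i/2$.

If $y_i'\ne y_i$, take $e=s(y_i-y_i')\in Y_i$ with $s>0$ small. There is $x''\in T^{-1}(y'+e)$ with $\|x''-x'\|<c_i\|e\|$. Then $\Phi(x'',y'+e)<\Phi(z')$, which is impossible. Hence $y'=y$ and $D(z)\le\sum_ic_ir_i(z)$, so $\gamma\in\Gamma$. □

Theorem 3.2 applies in particular to Gfrerer's model. Without (3.3), it fails even for a polynomial.

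**Example 3.1.** Let $m=1$, $w=0$, and $T=f:\mathbb R^2\to\mathbb R$, where
$$f(x)=x_2^2(x_1^2+x_2^2)(1+x_2),\qquad h=|x_2|,\qquad\mu=\|(x,y)\|.$$
Near the origin, $h$ is the distance to the critical set of $f$. We claim that the sharp order is
$$\theta=\frac{5+\sqrt{17}}2\approx4.56.$$
This number satisfies $(\theta-2)(\theta-3)=4$ and $(\theta-1)(\theta-2)=2\theta$.

Take $\alpha=\beta=1/4$ and a test point for $\theta$. We may assume that $h>0$. Then $f(x)\ge h^2\|x\|^2/2$. Write $r=|y-f(x)|$.

Suppose first that $\varepsilon:=r/f(x)\le1$. The function $\lambda\mapsto f(x_1,\lambda x_2)/\lambda$ is nondecreasing on $(0,2]$. Hence $f(x_1,\lambda x_2)=y$ for some $\lambda\in[1-\varepsilon,1+\varepsilon]$, and
$$D\le\varepsilon h\le 2r/h^3\le2r/h^{\theta-1}.$$

Suppose next that $r>f(x)$. Then $|y|\le2r\le\mu/2$, so $\mu=\|x\|$. From $h^2\mu^2/2\le r\le\mu^\theta/4$ we get $h^2\le\mu^{\theta-2}$. Therefore
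$$\frac r{h^{\theta-1}}\ge\frac{\mu^2}{2h^{\theta-3}}\ge\frac12\mu^{2-(\theta-2)(\theta-3)/2}=\frac12.$$
Also $D\le3$, since $f(0,\cdot)$ takes the value $y$ on $[-2,1]$. Thus $\theta$ is an order.

Finally, take $x=(t,t^{(\theta-2)/2})$ and $y=-f(x)$, with $t\downarrow0$. Then $r\sim2t^\theta$, $\mu=t$ and $h^{\theta-1}=t^\theta$. Since $f$ is negative only where $x_2<-1$, we have $D\ge1$. For every $\gamma<\theta$, both $r/\mu^\gamma$ and $r/(Dh^{\gamma-1})$ tend to zero. This proves the claim.

**Remark 3.1.** In Example 3.1, $\|\nabla f\|\ge h^3$ near the origin. Comparing the gradient with $h^{\gamma-1}$ would thus suggest the order $4$, which is too small. The sharp order comes from the competition between the window and the weight.

## 4. Realization of Algebraic Orders

This section shows that the degree bound in Theorem 3.1(iii) is the only restriction on the sharp order. The gauges will be as simple as possible, and the number to be realized will be encoded in the mapping.

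**Proposition 4.1.** *Let $\theta>1$ be a real algebraic number of degree at most $m+1$. There are data with $m$ components and sharp order $\theta$, for which $w=0$, $\mu=\|(x,y)\|$, and $h_i=|x_i|$ is the absolute value of the $i$th coordinate of $x$. If $m=1$, one can take $h_1=\|x\|$ instead.*

We divide the proof into three lemmas. Vectors in $\mathbb R^{m+1}$ are indexed by $0,\dots,m$.

**Lemma 4.1.** *There are a rational square matrix $B$ of size $m+1$ and positive vectors $\omega^*,p$ such that $B\omega^*=\theta\omega^*$, $p^\top B=\theta p^\top$, and*
$$\omega_0^*=1<\omega_1^*<1+1/\theta,\qquad \omega_i^*>\omega_1^*\quad(i\ge2).$$

*Proof of Lemma 4.1.* Let $B_0$ be the companion matrix of the minimal polynomial of $\theta$, completed by a zero block. Since $\theta$ is a simple eigenvalue, $B_0$ has corresponding right and left eigenvectors $a,b$ with $b^\top a=1$.

Choose $a'$ satisfying the displayed conditions, and $b'>0$ with $b'^\top a'=1$. An invertible real matrix $Q$ with $Qa=a'$ and $Q(b^\perp)=b'^\perp$ satisfies $Q^{-\top}b=b'$. Replace $Q$ by a sufficiently close rational matrix. Then take $B=QB_0Q^{-1}$, $p=Q^{-\top}b$, and $\omega^*=Qa/(Qa)_0$. □

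Define linear forms with rational coefficients by
$$\varphi(\omega)=(B\omega)_0-(B\omega)_1+\omega_1,\qquad \rho_i(\omega)=(B\omega)_i-\omega_i+\varphi(\omega)\quad(1\le i\le m).$$
Since $\rho_1(\omega)=(B\omega)_0$, the identity $p^\top(B-\theta I)\omega=0$ reads
$$p_0\big(\rho_1(\omega)-\theta\omega_0\big)+\sum_{i=1}^mp_i\big(\rho_i(\omega)-\varphi(\omega)-(\theta-1)\omega_i\big)=0.\tag{4.1}$$
At $\omega^*$ we have
$$\varphi(\omega^*)=\theta-(\theta-1)\omega_1^*\in(1/\theta,1),\qquad \rho_i(\omega^*)=\varphi(\omega^*)+(\theta-1)\omega_i^*\ge\theta.\tag{4.2}$$
Fix a rational $q$ with $1/\varphi(\omega^*)<q<\theta$; in particular, $q>1$. The strict inequalities
$$0<\varphi<\omega_0<q\varphi<\min\{\rho_1,\theta\omega_0\},\qquad \omega_0<\omega_i,\qquad0<\rho_i<\omega_0+(\theta-1)\omega_i\quad(1\le i\le m)$$
hold at $\omega^*$. Hence they hold at the vertices $g_1,\dots,g_k$ of a small rational simplex containing $\omega^*$, where $k=m+2$.

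For $\xi\in(0,1]^k$, put $\omega=-\sum_j(\log\xi_j)g_j$ and
$$M=e^{-\omega_0},\qquad H_i=e^{-\omega_i},\qquad G=e^{-\varphi(\omega)},\qquad F_i=e^{-\rho_i(\omega)}.$$
These are monomials in $\xi$ with positive rational exponents, and
$$\max\{F_1,M^\theta\}\le G^q\le M\le G\le1,\qquad H_i\le M,\qquad F_i\ge MH_i^{\theta-1}.\tag{4.3}$$
Since $p>0$, identity (4.1) gives the key implication
$$F_1<M^\theta\quad\Longrightarrow\quad F_i>GH_i^{\theta-1}\ \text{ for some }i.\tag{4.4}$$

We now construct $T$. Let $X=\mathbb R^m\times\mathbb R^{k+1}$, with standard bases $(e_i)$ and $(e_j')$ in the two factors. Let $Y_1=\mathbb R^3$, with coordinates $(t,t',\eta_1)$. For $i\ge2$, let $Y_i=\mathbb R$, with coordinate $\eta_i$. Fix an integer $N$ with $N(\theta-1)\ge1$, and set
$$x(\xi,\lambda)=\lambda^N\big(H_1,\dots,H_m;\ H_1\xi,\ H_1\lambda\big),\qquad \xi\in(0,1]^k,\quad\lambda\in(0,1].$$
This map is injective, because $\xi$ and $\lambda$ are ratios of its coordinates. It satisfies
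$$\|x(\xi,\lambda)\|\le M,\qquad\|x(\xi,\lambda)-x(\xi,\lambda')\|\le(N+1)M|\lambda-\lambda'|.\tag{4.5}$$
Define $T$ on the following disjoint sets, and let all $T_i$ be empty elsewhere:

- **(a)** $T(x(\xi,\lambda))=\{y:\ |t|\le(2-\lambda)M,\ |t'|\le(2-\lambda)G^q,\ \eta_i\ge(1+\lambda)F_i\text{ for all }i\}$;
- **(b)** $T(-se_1)=\{y:\ |t'|\le s^q\}$ for $s>0$;
- **(c)** $T(se_j')=\{y:\ \eta_1\ge-s,\ \eta_j\ge0\}$ for $s>0$ and $2\le j\le m$;
- **(d)** $T(0)=\{y:\ \eta_1\ge0\text{ or }t'=0\}$.

Each value is a product of subsets of the $Y_i$, which defines the components $T_i$. Their graphs are semialgebraic. They are also closed. Indeed, taking the closure of a piece (a), (b) or (c) adds only points over $x=0$, and these are included in (d).

**Lemma 4.2.** *The vector $\theta\mathbf1$ is an order.*

*Proof of Lemma 4.2.* Take $\alpha=1$ and $\beta=8^{-\theta}$. Let $(x,y)$ be a test point, and put $R=\sum_ir_i/h_i^{\theta-1}$. The residuals are finite, so $x$ belongs to one of the four pieces.

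In (c) and (d), all weights vanish, so either $D=0$ or $R=+\infty$. In (b), only $r_1$ can be positive. If it is, put $s'=|t'|^{1/q}>s$. Since $1<q<\theta$ and $h_1=s\le1$,
$$D\le s'-s\le\frac{s'^q-s^q}{s^{q-1}}\le\frac{r_1}{s^{\theta-1}}=R.$$

Now let $x=x(\xi,\lambda)$, so that $h_i=\lambda^NH_i\le 1$. Put $\varepsilon=\max_ir_i/F_i$. By (4.3) and the choice of $N$,
$$R\ge\varepsilon M/\lambda.\tag{4.6}$$

*Case 1: $\varepsilon<\lambda$.* Since $F_1\le G^q\le M$, replacing $\lambda$ by $\lambda-\varepsilon$ relaxes each constraint of the $i$th component in (a) by at least $\varepsilon F_i\ge r_i$. Thus $y\in T(x(\xi,\lambda-\varepsilon))$. By (4.5) and (4.6), $D\le(N+1)R$.

*Case 2: $\varepsilon\ge\lambda$ and $\eta_j\ge0$ for some $j$.* By (4.6), $M\le R$. If $\eta_1\ge0$, then $y\in T(0)$ and $D\le M\le R$. Otherwise $j\ge2$ and $y\in T(se_j')$ with $s=-\eta_1\le r_1\le R$. Hence $D\le2R$.

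*Case 3: $\eta_i<0$ for all $i$.* Then $r_i\ge F_i+|\eta_i|$, and both $|t|$ and $|t'|$ are at most $2M+r_1$. Consequently,
$$\mu\le2M+\max_ir_i\le2M+\mu/2.$$
Thus $\mu\le4M$, and $F_1\le r_1\le8^{-\theta}\mu^\theta<M^\theta$. By (4.4), there is an index $i$ with
$$R\ge F_i/H_i^{\theta-1}>G.$$
On the other hand, $|t'|\le2G^q+r_1\le3G^q$ by (4.3), and $y\in T(-|t'|^{1/q}e_1)$. Therefore $D\le M+3G\le4R$.

In all cases, (3.1) holds with $\kappa=N+4$. □

**Lemma 4.3.** *If $1\le\gamma<\theta$, then $\gamma\mathbf1$ is not an order.*

*Proof of Lemma 4.3.* Write $\omega^*=\sum_jc_jg_j$ with $c_j\ge0$, and let $\xi_j=\tau^{c_j}$ with $\tau\downarrow0$. Then
$$M=\tau,\qquad H_i=\tau^{\omega_i^*},\qquad G=\tau^{\varphi(\omega^*)},\qquad F_i=\tau^{\rho_i(\omega^*)}.$$
Take $x=x(\xi,1)$, and let $y$ have coordinates $t=M$, $t'=G^q$ and $\eta_i=-F_i$. Then $(x,y)\to0$, $\mu\ge\tau$ and $r_i=3F_i$.

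All $\eta_i$ are negative and $t'\ne0$, so $T^{-1}(y)=\{-se_1:s\ge G\}$. In particular, $D\ge G$. By (4.2),
$$\frac{r_i}{\mu^\gamma}\le3\tau^{\theta-\gamma}\to0,\qquad\frac{r_i}{Dh_i^{\gamma-1}}\le3\tau^{(\theta-\gamma)\omega_i^*}\to0.$$
Thus (3.1) fails for every choice of constants. □

*Proof of Proposition 4.1.* By Lemmas 4.2 and 4.3, the sharp order is $\theta$. If $m=1$, piece (c) is absent and $|x_1|=\|x\|$ on the domain of $T$. All test points lie over this domain, so the two weights give the same orders. □

**Theorem 4.1** (Characterization of the sharp orders)**.** *Fix $m\ge1$. For a real number $\theta\ge1$, the following are equivalent:*

(i) *$\theta$ is the sharp order of some data with $m$ components, closed semialgebraic graphs and continuous semialgebraic gauges;*

(ii) *$\theta$ is the sharp order of such data with $w=0$, $h_i=|x_i|$ and $\mu=\|(x,y)\|$;*

(iii) *$\theta$ is algebraic of degree at most $m+1$.*

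*With the gauges $h_i=\|x\|$ and $\mu=\|(x,y)\|$, every sharp order has degree at most $2$, whatever $m$ is. Every real algebraic number $\theta\geq1$ of degree at most $2$ occurs for these gauges with $m=1$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.1. For $\theta>1$, (iii) implies (ii) by Proposition 4.1. For $\theta=1$, take the identity of $\mathbb R^m$. The last assertions follow from Theorem 3.1 with $\nu=2$ and the final statement of Proposition 4.1, with the identity again covering $\theta=1$. □

Under the assumptions of Theorem 3.2, a nonempty set of orders has a least element. In general, it can have a much less simple shape.

**Corollary 4.1.** *If the sharp order has degree at least $3$, then $\Gamma$ is not a finite union of convex polyhedra. In particular, it has no least element. Such data exist for every $m\ge2$.*

*Proof.* Suppose that $\Gamma$ is a finite union of convex polyhedra, with sharp order $\theta>1$. By Theorem 3.1(i), the function $\psi(\gamma)=\min\{t:\gamma+t\mathbf1\in\Gamma\}$ is finite and Lipschitz. It is also piecewise affine, and it satisfies $\psi(\gamma+t\mathbf1)=\psi(\gamma)-t$ and $\psi(\theta\mathbf1)=0$.

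Choose an affine function $L$ that agrees with $\psi$ on an open set whose closure contains $\theta\mathbf1$. The hyperplane $\{L=0\}$ meets the line $\mathbb R\mathbf 1$ only at $\theta\mathbf1$. For $\gamma$ in this open set and near $\theta\mathbf1$, the points $\gamma+\psi(\gamma)\mathbf1$ lie on the boundary of $\Gamma$ in $(1,\infty)^m$. They fill a relatively open subset of the hyperplane. Hence $L$ divides one of the polynomials $P$ of Theorem 3.1(ii).

Rescale $L$ so that some variable $\gamma_i$ has coefficient $1$. Each image of $L$ under a field automorphism of $\mathbb C$ divides $P$ and has coefficient $1$ at $\gamma_i$. Since $P$ has degree at most $2$ in $\gamma_i$, there are at most two such images. As $\theta$ is the unique solution of $L(\theta\mathbf1)=0$, it has at most two conjugates. This proves the first assertion.

If $\Gamma$ had a least element, it would be an orthant. For existence, apply Theorem 4.1 with $\theta=\sqrt[3]2$. □

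**Remark 4.1.** The data in Example 3.1 and Proposition 4.1 can be made to satisfy the requirement of [11] that $h_i=0$ imply $r_i=0$. Let $\Delta_i=d((x,y_i),\operatorname{gph}T_i)\le r_i$, and replace $h_i$ by $h_i+\Delta_i^N$, where $N(\theta-1)\ge1$. These weights are locally Lipschitz and meet the requirement. They are larger than the old ones, so they create no new orders.

The vector $\theta\mathbf1$ remains an order. Where $\Delta_i^N\le h_i$ for all $i$, the weights change by a factor of at most $2$. At any other point of the unit ball, the sum in (3.1) is at least $2^{1-\theta}$, while $D$ is bounded near the origin in both constructions. Hence the sharp order is unchanged.

**Remark 4.2.** The points used in Lemma 4.3 approach the origin along the positive $t$-axis. The same mapping therefore has sharp order $\theta$ in that nonzero direction. The mappings of Proposition 4.1 are set-valued, and we do not know whether every number in Theorem 4.1 can be realized by a single-valued polynomial mapping with polynomial gauges.
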